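# Nonlinear Transversality of Collections of Convex Sets: Exact Dual Characterizations for Arbitrary Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuong and Kruger proved dual necessary conditions for $\varphi$-semitransversality, $\varphi$-subtransversality and $\varphi$-transversality of finitely many convex sets, assuming that the gauge $\varphi$ is convex and $\varphi'_+(0)>0$. We remove both assumptions. For closed convex sets in a Banach space, our conditions are necessary and sufficient, with the same gauge in both directions. The main result concerns subtransversality. It replaces the pointwise dual inequality by a sum over systems of approximate normals directed at a common point, and its sufficiency part holds for arbitrary closed sets. We also obtain exact formulas for the three moduli of certain nonconvex collections. These include prox-regular sets in Hilbert spaces for Hölder orders in $]1/2,1]$, and preimages of closed convex sets under a common $C^{1,1}$ submersion for all Hölder orders.

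## 1. Introduction

Transversality properties describe how well the intersection of several sets is controlled by the individual sets. They serve as qualification conditions and govern the convergence of projection methods [8]. When the linear estimates fail, one uses Hölder estimates or weaker ones, such as logarithmic estimates [12].

We consider subsets $\Omega_1,\dots,\Omega_n$ ($n\ge2$) of a normed space $X$ and a point $\bar x\in S$, where
$$S:=\bigcap_{i=1}^n\Omega_i,\qquad f(x):=\max_{1\le i\le n}d(x,\Omega_i).$$
A *gauge* is a continuous strictly increasing function $\varphi$ from $\mathbb R_+$ onto $\mathbb R_+$. The family of gauges is denoted by $\mathcal C$. We use the definitions from [5] in their metric form; cf. [5, Definition 1.1 and Theorem 3.3].

**Definition 1.1.** Let $\varphi\in\mathcal C$. At the point $\bar x$, the collection $\{\Omega_1,\dots,\Omega_n\}$ is

(i) *$\varphi$-semitransversal* with $\delta>0$ if $d\big(\bar x,\bigcap_i(\Omega_i-a_i)\big)\le\varphi(\max_i\|a_i\|)$ whenever $\varphi(\max_i\|a_i\|)<\delta$;

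(ii) *$\varphi$-subtransversal* with $\delta_1,\delta_2>0$ if $d(x,S)\le\varphi(f(x))$ whenever $x\in B_{\delta_2}(\bar x)$ and $\varphi(f(x))<\delta_1$;

(iii) *$\varphi$-transversal* with $\delta_1,\delta_2>0$ if $\{\Omega_1-w_1,\dots,\Omega_n-w_n\}$ is $\varphi$-semitransversal at $0$ with $\delta_1$ for all $w_i\in\Omega_i\cap B_{\delta_2}(\bar x)$.

We omit the $\delta$'s when only their existence matters. The *moduli* $\operatorname{sem}_\varphi$, $\operatorname{sub}_\varphi$ and $\operatorname{tr}_\varphi$ are the infima of the numbers $\kappa>0$ for which the respective property holds with the gauge $\kappa\varphi$.

The dual conditions involve points $x\in X$, $\omega_i\in\Omega_i$ and $x_i^*\in X^*$ such that
$$t:=\max_i\|x-\omega_i\|>0,\qquad \sum_i\|x_i^*\|=1,\qquad \sum_i\langle x_i^*,x-\omega_i\rangle=t. \tag{1}$$
We call such a system a *configuration* with *centre* $x$ and *level* $t$. Its *resultant* and *error* are
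$$v^*:=\sum_i x_i^*,\qquad e:=\sum_i d\big(x_i^*,N_{\Omega_i}(\omega_i)\big).$$
Cuong and Kruger [5, Theorem 4.12] proved that $\varphi$-subtransversality of convex sets implies
$$\varphi'(t)\,(\|v^*\|+\mu e)\ge1 \tag{2}$$
for all configurations near $\bar x$, with $\mu=1+1/\varphi'_+(0)$. Their Theorems 4.5 and 4.19 are the analogues for the other two properties. In all three, $\varphi$ is differentiable and convex, and $\varphi'_+(0)>0$. Such a gauge is asymptotically linear at $0$, so the gauges $t^q$ with $q<1$ are excluded.

Condition (2) is an inequality of Kurdyka–Łojasiewicz type. Inequalities of this type are sufficient without convexity [6, 7], but the converse involves a loss. For convex functions on Hilbert spaces, Bolte, Nguyen, Peypouquet and Suter [3, Theorem 5] prove the converse for concave $\varphi$ satisfying $t\varphi'(t)\ge c\varphi(t)$, with $c$ in place of $1$ on the right-hand side. Hölder results in Banach spaces are given in [11]. Without a restriction on the gauge, the converse fails [2, 3]. Exact descriptions of error bounds are available through nonlocal slopes [7], which are primal objects, and through conjugate functions and the support function of the solution set [17, Section 3.10].

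We show that (2) becomes exact when it is summed over configurations whose resultants are directed at one point. For closed convex sets in a reflexive space and any $\varphi\in\mathcal C$, the result reads as follows. The collection is $\varphi$-subtransversal if and only if
$$\sum_{k=1}^m\frac{t_k-t_{k-1}}{\|v_k^*\|}\le\varphi(t_m) \tag{3}$$
for all error-free configurations near $\bar x$ with small levels $0=t_0<t_1<\dots<t_m$ such that, for some $p\in X$,
$$\langle v_k^*,p-x_k\rangle=\|v_k^*\|\,\|p-x_k\|\qquad(k=1,\dots,m). \tag{4}$$
The criterion does not involve $S$. Its general form, Theorem 4.4, holds in every Banach space and contains (2) as the case $m=1$. Several terms are indispensable: no lower bound for $\|v^*\|$ in terms of $t$ characterizes $t^q$-subtransversality when $0<q<1$ (Example 4.9).

Section 2 collects the tools. Section 3 proves two distance estimates and introduces a class of nonconvex collections. Section 4 contains the characterizations of the three properties, together with examples showing their sharpness. Section 5 applies the main criterion to set-valued mappings.

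## 2. Notation and preliminaries

The open ball with centre $x$ and radius $\delta$ is $B_\delta(x)$. Products carry the maximum norm, and their duals carry the sum norm. We write $[f\le s]:=\{x\mid f(x)\le s\}$ and use the conventions $\inf\emptyset=1/0=+\infty$. The subdifferential of the norm is
$$J(u):=\{u^*\in X^*\mid \|u^*\|\le1,\ \langle u^*,u\rangle=\|u\|\}.$$

The symbol $N_\Omega$ stands for the Clarke normal cone, which is the usual normal cone when $\Omega$ is convex. The sets $J(u)$ and $N_\Omega(\omega)$ are weak\* closed, so distances to them are attained. The normal cone to a product is the product of the normal cones. If a locally Lipschitz function $F$ attains its minimum over $\Omega$ at $\omega$, then $0\in\partial F(\omega)+N_\Omega(\omega)$; see [4].

We use Ekeland's principle in the following form. Let $F$ be lower semicontinuous and bounded below on a complete metric space, $F(w)\le\inf F+\eta$, and $\varepsilon>0$. Then some $\hat w$ with $F(\hat w)\le F(w)$ and $\varepsilon d(\hat w,w)\le\eta$ minimizes $F+\varepsilon d(\cdot,\hat w)$.

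**Lemma 2.1** ([5, Lemma 2.5]). *At a point where the function $(x,\omega_1,\dots,\omega_n)\mapsto\max_i\|x-\omega_i\|$ is positive, its subgradients are the vectors $(\sum_ix_i^*,-x_1^*,\dots,-x_n^*)$ satisfying (1).*

**Lemma 2.2** (Robinson [15, Lemma 1]). *Let $X,Y$ be Banach spaces. If a closed convex subset of $X\times Y$ has bounded projection on $X$, then its projection $A$ on $Y$ satisfies $\operatorname{int}\operatorname{cl}A=\operatorname{int}A$.*

The next lemma is the usual iteration argument. In it, and in Lemma 3.2 and Proposition 3.3, the point $\bar x\in X$ is arbitrary and $S$ is not assumed nonempty.

**Lemma 2.3.** *Let $X$ be Banach, the sets be nonempty and closed, $\varphi\in\mathcal C$, $c,\delta>0$ and $\eta\in\,]0,1[$. Put*
$$U_c:=\{p\mid f(p)<\delta,\ \|p-\bar x\|+c\varphi(f(p))<\delta\}.$$
*Suppose that for each $p\in U_c\setminus S$ there is a $p'$ with*
$$\|p'-p\|\le(1-\eta)c\varphi(f(p)),\qquad\varphi(f(p'))\le\eta\varphi(f(p)).$$
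*Then $d(p,S)\le c\varphi(f(p))$ for all $p\in U_c$.*

**Proof.** The two inequalities imply $p'\in U_c$, so the step can be repeated. The resulting sequence has length at most $c\varphi(f(p))$. It terminates at, or converges to, a zero of $f$. □

## 3. Chains of normals and distance estimates

Outside reflexive spaces, exact normals and the exact relation (4) must be replaced by approximate ones.

**Definition 3.1.** A *chain* consists of a point $p\in X$, weights $\lambda_1,\dots,\lambda_m>0$, and configurations $(x_k,\omega_{ik},x_{ik}^*)$ with levels $0=:t_0<t_1<\dots<t_m$, resultants $v_k^*$ and errors $e_k$. We put
$$L:=\sum_{k=1}^m\lambda_k(t_k-t_{k-1}),\qquad r_k:=d\big(\lambda_kv_k^*,J(p-x_k)\big)+\lambda_ke_k,\qquad R:=\sum_{k=1}^mr_k.$$
Given $\varphi\in\mathcal C$ and $K\in\mathbb N$, the chain is a *$K$-chain* if, for all $k$,
$$\varphi(t_m)\le K\varphi(t_1),\qquad\|x_k-p\|\le K\varphi(t_1),\qquad t_k\le K(t_k-t_{k-1}).$$
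A *pencil* is a finite sequence of error-free configurations with strictly increasing levels which satisfies (4) for some $p$. A chain or pencil is *$\delta$-close* if $t_m<\delta$ and all $x_k\in B_\delta(\bar x)$.

The configurations of a chain with $R=0$ form a pencil, and $\lambda_k\le1/\|v_k^*\|$. Conversely, a pencil with nonzero resultants becomes a chain with $R=0$ on setting $\lambda_k:=1/\|v_k^*\|$.

For any chain, let $y_{ik}^*$ denote a point of $N_{\Omega_i}(\omega_{ik})$ nearest to $x_{ik}^*$. The triangle inequality gives
$$\Big|\lambda_k\sum_i\|y_{ik}^*\|-\lambda_k\Big|\le r_k,\qquad\lambda_k\Big\|\sum_iy_{ik}^*\Big\|\le1+r_k. \tag{5}$$

Chains will be constructed by penalization. For $p\in X$ and $\lambda\ge0$, let
$$h(\lambda):=\inf_{x\in X}\{\|x-p\|+\lambda f(x)\}.$$
This function is concave and nondecreasing, and $0\le h(\lambda)\le\lambda f(p)$. Let $D\subset\,]0,\infty[$ be the set where it is differentiable. The derivative $h'$ is nonincreasing on $D$, $0\le h'\le f(p)$, and $h(\Lambda)=\int_0^\Lambda h'$. The identification of $h'$ below is the classical envelope argument; cf. [13].

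**Lemma 3.2.** *Let $X$ be Banach, the sets be nonempty and closed, $s>0$, and $0<\rho<d(p,[f\le s])$. Then $h(\Lambda)=\rho$ for some $\Lambda>0$, and the following hold for every $\lambda\in D\,\cap\,]0,\Lambda[$.*

(i) *$h'(\lambda)\ge s$.*

(ii) *There are configurations with $\|x-p\|<\rho$ for which both $|t-h'(\lambda)|$ and $d(\lambda v^*,J(p-x))+\lambda e$ are arbitrarily small.*

(iii) *If $X$ is reflexive and the sets are convex, both quantities in (ii) can be made zero.*

**Proof.** The function $h$ is continuous, $h(0)=0$, and $h(\lambda)\ge\min\{d(p,[f\le s]),\lambda s\}$. This gives $\Lambda$.

Fix $\lambda\in D\,\cap\,]0,\Lambda[$. The infimum of
$$F(x,\omega):=\|x-p\|+\lambda\max_i\|x-\omega_i\|$$
over $X\times\prod_i\Omega_i$ is $h(\lambda)\le\rho$. For $\varepsilon>0$, Ekeland's principle gives a point $(x,\omega)$ with $F(x,\omega)\le h(\lambda)+\varepsilon$ which minimizes $F+\varepsilon\|\cdot-(x,\omega)\|$ over this set. Put $t:=\max_i\|x-\omega_i\|$. For all $\lambda'\ge0$,
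$$h(\lambda')\le h(\lambda)+\varepsilon+(\lambda'-\lambda)t.$$
Taking $\lambda'=\lambda\pm\sqrt\varepsilon$ shows that $t\to h'(\lambda)$ as $\varepsilon\downarrow0$.

We also have $\|x-p\|\le\rho+\varepsilon-\lambda t$. For small $\varepsilon$, this first gives $x\notin[f\le s]$, hence $t>s$, and then $\|x-p\|<\rho$. In particular, (i) holds.

By the optimality condition, the convex sum rule and Lemma 2.1, there are $x_i^*$ satisfying (1), $j^*\in J(p-x)$ and $n_i^*\in N_{\Omega_i}(\omega_i)$ such that
$$\|\lambda v^*-j^*\|+\sum_i\|\lambda x_i^*-n_i^*\|\le\varepsilon.$$
This proves (ii). In case (iii), the convex coercive function $F$ attains its minimum, and we can take $\varepsilon=0$ in the optimality condition. A minimizer satisfies $t=h'(\lambda)$ by the argument above. □

The first estimate bounds the distance to the intersection from above.

**Proposition 3.3.** *Let $X$ be Banach, the sets be nonempty and closed, $\varphi\in\mathcal C$ and $0<\kappa<c$. There is a $K\in\mathbb N$, depending only on $\kappa$ and $c$, with the following property. If $\mu,\delta>0$ and*
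$$L\le\kappa\varphi(t_m)+\mu R \tag{6}$$
*for all $\delta$-close $K$-chains, then $d(p,S)\le c\varphi(f(p))$ for all $p\in U_c$.*

*If (6) holds for all $\delta$-close chains, then $d(p,S)\le\kappa\varphi(f(p))$ for all $p\in U_\kappa$. For convex sets in a reflexive space, both assertions require (6) only for chains with $R=0$.*

**Proof.** Choose $\eta\in\,]0,1[$ with $(1+\eta)^2\kappa<(1-\eta)c$, and an integer $K>\max\{2,c\}/\eta$. Let $p\in U_c\setminus S$ and put
$$\tau:=f(p),\qquad s:=\varphi^{-1}(\eta\varphi(\tau)),\qquad\rho:=(1+\eta)^2\kappa\varphi(\tau).$$
By Lemma 2.3, it suffices to prove $d(p,[f\le s])\le\rho$. Suppose this fails, and take $\Lambda$ from Lemma 3.2. Then $s\le h'\le\tau$ on $D_1:=D\,\cap\,]0,\Lambda[$.

Fix $\varepsilon>0$. As long as $D_k\neq\emptyset$, let $b_k:=\sup D_k$, choose $\lambda_k\in D_k$ with $b_k-\lambda_k<2^{-k}\varepsilon$, and put
$$\tau_k:=h'(\lambda_k),\qquad D_{k+1}:=\{\lambda\in D_1\mid h'(\lambda)>(1+\eta)\tau_k\}.$$
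The numbers $\tau_k\in[s,\tau]$ grow geometrically, so $D_{m+1}=\emptyset$ for some $m$. Put $b_{m+1}=\lambda_{m+1}=\tau_0:=0$. Then $b_1=\Lambda$ and $\lambda_{k+1}\le b_{k+1}\le\lambda_k$. Moreover, $h'\le(1+\eta)\tau_k$ almost everywhere on $]b_{k+1},\lambda_k[$. Integration and summation by parts give
$$\rho\le\varepsilon\tau+(1+\eta)\sum_{k=1}^m\tau_k(\lambda_k-\lambda_{k+1})=\varepsilon\tau+(1+\eta)\sum_{k=1}^m\lambda_k(\tau_k-\tau_{k-1}). \tag{7}$$

Lemma 3.2 supplies a sequence of chains with this $p$ and these weights such that $t_k\to\tau_k$, $R\to0$ and $\|x_k-p\|<\rho$. They are eventually $\delta$-close, because $p\in U_c$. They are eventually $K$-chains, because
$$\max\{\varphi(\tau_m),\rho\}\le\frac{\max\{1,c\}}{\eta}\,\varphi(\tau_1)<K\varphi(\tau_1),\qquad\tau_k-\tau_{k-1}>\frac{\eta\tau_k}{1+\eta}>\frac{\tau_k}K.$$
Passing to the limit in (6), we see that the last sum in (7) is at most $\kappa\varphi(\tau)$. Hence $\rho\le\varepsilon\tau+\rho/(1+\eta)$, which is false for small $\varepsilon$.

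The second assertion follows by letting $c\downarrow\kappa$. For the last one, use Lemma 3.2(iii). □

The second estimate goes in the opposite direction. As in Rockafellar's argument for cyclically monotone operators [16], it is obtained by adding subgradient inequalities.

**Proposition 3.4.** *Consider a chain and a point $z\in S$. Put $x_0=\omega_{i0}:=z$, and let $\Delta$ be the largest of the numbers $\|x_k-x_{k-1}\|$ and $\|\omega_{ik}-\omega_{i,k-1}\|$. Then*
$$L\le\|z-x_m\|+\Delta R+\sum_{k=1}^m\lambda_k\sum_i\langle y_{ik}^*,\omega_{i,k-1}-\omega_{ik}\rangle. \tag{8}$$

**Proof.** By (1), $\sum_i\langle x_{ik}^*,x_{k-1}-\omega_{i,k-1}\rangle\le t_{k-1}$. Therefore
$$t_k-t_{k-1}\le\langle v_k^*,x_k-x_{k-1}\rangle+\sum_i\langle x_{ik}^*,\omega_{i,k-1}-\omega_{ik}\rangle.$$
Multiply by $\lambda_k$. Replace $x_{ik}^*$ by $y_{ik}^*$, and $\lambda_kv_k^*$ by a nearest point $j_k^*\in J(p-x_k)$. This changes the right-hand side by at most $\Delta r_k$. Finally,
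$$\langle j_k^*,x_k-x_{k-1}\rangle\le\|p-x_{k-1}\|-\|p-x_k\|,$$
and these differences sum to $\|p-z\|-\|p-x_m\|\le\|z-x_m\|$. □

For convex sets, the last term in (8) is nonpositive. The next definition keeps it small for other sets. We write $\hat\varphi(t):=\varphi(t)-\varphi(t/2)$.

**Definition 3.5.** The collection is *$\varphi$-subsmooth* at $\bar x$ if, for all $M,\varepsilon>0$, there is a $\delta>0$ such that
$$\sum_i\langle y_i^*,\omega_i'-\omega_i\rangle\le\varepsilon\Big(t\sum_i\|y_i^*\|+\hat\varphi(t)\Big\|\sum_iy_i^*\Big\|\Big) \tag{9}$$
whenever $0<t<\delta$, $x\in B_\delta(\bar x)$, $\omega_i,\omega_i'\in\Omega_i$, $y_i^*\in N_{\Omega_i}(\omega_i)$, and
$$\|x'-x\|\le M\varphi(t),\qquad\|\omega_i-x\|\le t,\qquad\|\omega_i'-x'\|\le t.$$

**Proposition 3.6.** *The collection is $\varphi$-subsmooth at $\bar x$ in each of the following cases.*

(i) *The sets are convex and $\varphi\in\mathcal C$.*

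(ii) *$\varphi(t)=t^q$ with $0<q\le1$, and for every $\varepsilon>0$ and every $i$,*
$$\langle y^*,\omega'-\omega\rangle\le\varepsilon\|y^*\|\,\|\omega'-\omega\|^{1/q} \tag{10}$$
*for all $\omega,\omega'\in\Omega_i$ sufficiently near $\bar x$ and all $y^*\in N_{\Omega_i}(\omega)$.*

(iii) *$\Omega_i=G^{-1}(C_i)$, where $G:X\to Y$ is a continuous mapping between Banach spaces with a Lipschitz derivative near $\bar x$, $G'(\bar x)$ is surjective, the sets $C_i$ are closed and convex, and $\varphi(t)^2=o(\hat\varphi(t))$ as $t\downarrow0$.*

**Proof.** In case (i), the left-hand side of (9) is nonpositive. In case (ii), use $\|\omega_i'-\omega_i\|\le(M+2)t^q$ for $t\le1$.

Consider (iii). For some $c>0$ and all $u$ near $\bar x$, we have $\|z^*\|\le c\|G'(u)^*z^*\|$ for all $z^*\in Y^*$. By the Lyusternik–Graves theorem [8], we may also assume $d(u,\Omega_i)\le c\,d(G(u),C_i)$. Hence the Clarke tangent cone to $\Omega_i$ at $\omega_i$ contains the preimage under $G'(\omega_i)$ of the tangent cone to $C_i$ at $G(\omega_i)$. Taking polars and using surjectivity, we get $y_i^*=G'(\omega_i)^*z_i^*$ with $z_i^*\in N_{C_i}(G(\omega_i))$. Put
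$$E(a,b):=G(b)-G(a)-G'(a)(b-a)=\int_0^1\big(G'(a+\theta(b-a))-G'(a)\big)(b-a)\,d\theta.$$
Convexity of $C_i$ gives $\langle y_i^*,\omega_i'-\omega_i\rangle\le-\langle z_i^*,E(\omega_i,\omega_i')\rangle$. With constants depending only on $G$ and $M$,
$$\|E(x,x')\|=O(\varphi(t)^2),\qquad\|E(\omega_i,\omega_i')-E(x,x')\|=O\big(t(t+\varphi(t))\big),$$
$$\Big\|\sum_iz_i^*\Big\|\le c\,\Big\|G'(x)^*\sum_iz_i^*\Big\|=O\Big(\Big\|\sum_iy_i^*\Big\|+t\sum_i\|y_i^*\|\Big).$$
Since $\|z_i^*\|\le c\|y_i^*\|$, the left-hand side of (9) is at most $o(t)\sum_i\|y_i^*\|+O(\varphi(t)^2)\|\sum_iy_i^*\|$. □

**Remark 3.7.** For $q=1$, condition (10) is the subsmoothness of Aussel, Daniilidis and Thibault [1]. A prox-regular set in a Hilbert space satisfies $\langle y^*,\omega'-\omega\rangle\le C\|y^*\|\|\omega'-\omega\|^2$ locally [14], and hence satisfies (10) for $q\in\,]1/2,1]$. The condition on $\varphi$ in (iii) holds for every power $t^q$ with $q>0$. It also holds if $\varphi(t)=|\log t|^{-a}$ near $0$ with $a>1$.

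## 4. Dual necessary and sufficient conditions

In this section, $\bar x\in S$, and $\varphi\in\mathcal C$ is arbitrary unless specified.

### 4.1. Semitransversality

For convex sets, this property can be handled by separation and Robinson's lemma.

**Theorem 4.1.** *Let the sets be convex. If the collection is $\varphi$-semitransversal at $\bar x$ with $\delta$, then*
$$\varphi(t)\Big\|\sum_iy_i^*\Big\|+\sum_i\langle y_i^*,\omega_i-\bar x\rangle\ge t\sum_i\|y_i^*\| \tag{11}$$
*for all $t\in\,]0,\varphi^{-1}(\delta)[$, $\omega_i\in\Omega_i$ and $y_i^*\in N_{\Omega_i}(\omega_i)$. If $X$ is Banach and the sets are closed, the converse holds with the same $\delta$.*

**Proof.** We may assume $\bar x=0$. Let $\|a_i\|\le t$ and $\rho>\varphi(t)$. Semitransversality gives a $u$ with $\|u\|<\rho$ and $u+a_i\in\Omega_i$. Adding the inequalities $\langle y_i^*,u+a_i-\omega_i\rangle\le0$ yields
$$\sum_i\langle y_i^*,a_i\rangle\le\rho\Big\|\sum_iy_i^*\Big\|+\sum_i\langle y_i^*,\omega_i\rangle.$$
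Taking the supremum over the $a_i$ and letting $\rho\downarrow\varphi(t)$ proves (11).

Conversely, let $\sigma_i$ be the support function of $\Omega_i$. We claim that, for all $x_i^*\in X^*$,
$$\varphi(t)\Big\|\sum_ix_i^*\Big\|+\sum_i\sigma_i(x_i^*)\ge t\sum_i\|x_i^*\|. \tag{12}$$
We may assume that all $\sigma_i(x_i^*)$ are finite. Given $\eta>0$, choose $w_i\in\Omega_i$ with $\langle x_i^*,w_i\rangle>\sigma_i(x_i^*)-\eta$. For $\varepsilon>0$, Ekeland's principle gives $\omega_i\in\Omega_i$ and $y_i^*\in N_{\Omega_i}(\omega_i)$ with $\varepsilon\|\omega_i-w_i\|\le\eta$ and $\|y_i^*-x_i^*\|\le\varepsilon$. Thus
$$\langle y_i^*,\omega_i\rangle\le\sigma_i(x_i^*)+\eta+\varepsilon\|w_i\|.$$
Apply (11), let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. This proves (12).

The left-hand side of (12) is the support function of the projection $A$ on $X^n$ of the closed convex set
$$\{(u,a_1,\dots,a_n)\mid\|u\|\le\varphi(t),\ u+a_i\in\Omega_i\ (i=1,\dots,n)\}.$$
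By separation, $B_t(0)\subset\operatorname{cl}A$. By Lemma 2.2, $B_t(0)\subset A$. Hence $d(0,\bigcap_i(\Omega_i-a_i))\le\varphi(t)$ whenever $\max_i\|a_i\|<t<\varphi^{-1}(\delta)$. Let $t\downarrow\max_i\|a_i\|$. □

**Remark 4.2.** Put $\beta:=t/\varphi(t)$. Taking $\omega_i=\bar x$ in (11) and using the triangle inequality gives
$$\Big\|\sum_ix_i^*\Big\|+(1+\beta)\sum_id(x_i^*,N_{\Omega_i}(\bar x))\ge\beta\qquad\text{whenever }\sum_i\|x_i^*\|=1.$$
For the gauges in [5], $1/\varphi'(t)\le\beta\le1/\varphi'_+(0)$. Thus Theorem 4.1 contains [5, Theorem 4.5].

For nonconvex sets, we use the dual constant of the linear theory (cf. [10]):
$$\alpha:=\lim_{\delta\downarrow0}\ \inf\Big\{\Big\|\sum_iy_i^*\Big\|\ \Big|\ \omega_i\in\Omega_i\cap B_\delta(\bar x),\ y_i^*\in N_{\Omega_i}(\omega_i),\ \sum_i\|y_i^*\|=1\Big\}.$$

**Proposition 4.3.** *If the collection is $\varphi$-subsmooth and $\kappa\varphi$-semitransversal at $\bar x$, then $\alpha>0$ and $\kappa\alpha\ge\limsup_{t\downarrow0}t/\varphi(t)$.*

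**Proof.** Fix $\varepsilon\in\,]0,1/2[$, put $M:=\kappa+1$, and let $t>0$ be sufficiently small. Take $\omega_i\in\Omega_i\cap B_{\varepsilon t}(\bar x)$ and $y_i^*\in N_{\Omega_i}(\omega_i)$ with $\sum_i\|y_i^*\|=1$. If $\|a_i\|\le t$, there is a $u$ with $\|u-\bar x\|\le(\kappa+\varepsilon)\varphi(t)$ and $u+a_i\in\Omega_i$. Inequality (9), with $x=\bar x$, $x'=u$ and $\omega_i'=u+a_i$, gives
$$\sum_i\langle y_i^*,a_i\rangle\le2\varepsilon t+(\kappa+2\varepsilon)\varphi(t)\Big\|\sum_iy_i^*\Big\|.$$
The supremum of the left-hand side is $t$. Hence $(\kappa+2\varepsilon)\alpha\ge(1-2\varepsilon)t/\varphi(t)$ for all small $t$, and both assertions follow. □

### 4.2. Subtransversality

The next theorem is the main result.

**Theorem 4.4.** *Consider the inequality*
$$L\le\varphi(t_m)+\mu R. \tag{13}$$

(i) *Let $X$ be Banach and the sets be closed. If, for some $\mu,\delta>0$, (13) holds for all $\delta$-close chains, then the collection is $\varphi$-subtransversal at $\bar x$.*

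(ii) *Let the sets be convex and the collection be $\varphi$-subtransversal at $\bar x$ with $\delta_1,\delta_2$. Then every chain with $x_m\in B_{\delta_2}(\bar x)$ and $\varphi(t_m)<\delta_1$ satisfies (13) with*
$$\mu=\varphi(t_m)+t_m+t_{m-1}+\operatorname{diam}\{x_1,\dots,x_m\}.$$

*Consequently, for closed convex sets in a Banach space and any fixed $\mu>0$, $\varphi$-subtransversality at $\bar x$ holds if and only if there is a $\delta>0$ such that all $\delta$-close chains satisfy (13).*

**Proof.** (i) Apply the second assertion of Proposition 3.3 with $\kappa=1$. Since $\bar x\in S$, the set $U_1$ is a neighbourhood of $\bar x$.

(ii) Since $f(x_m)\le t_m$, we have $d(x_m,S)\le\varphi(t_m)$. For every $z\in S$, the last term in (8) is nonpositive, and
$$\Delta\le\|z-x_m\|+t_m+t_{m-1}+\operatorname{diam}\{x_1,\dots,x_m\}.$$
Let $\|z-x_m\|\to d(x_m,S)$.

For $\delta$-close chains, the coefficient in (ii) is at most $\varphi(\delta)+4\delta$. This gives the last assertion. □

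**Remark 4.5.** (1) In (ii), take $m=1$, $p=x_1$ and $\lambda_1=1/(\|v^*\|+\varepsilon)$, and let $\varepsilon\downarrow0$. With $\beta=t/\varphi(t)$, we obtain
$$\|v^*\|+(1+\beta)e\ge\beta. \tag{14}$$
As in Remark 4.2, this contains [5, Theorem 4.12].

(2) Suppose $\varphi$ is concave and differentiable on $]0,\infty[$, and the pointwise inequality (2) holds near $\bar x$ with some $\mu\ge1$. Then $\lambda_k\le\varphi'(t_k)(1+\mu r_k)$, so $L\le\varphi(t_m)(1+\mu R)$. For such gauges, the hypothesis in (i) is therefore implied by the pointwise one. It is strictly weaker by Example 4.9(c).

The error terms can be dropped precisely in reflexive spaces.

**Theorem 4.6.** *Let $X$ be Banach.*

(i) *If $X$ is reflexive, a collection of closed convex sets is $\varphi$-subtransversal at $\bar x$ if and only if, for some $\delta>0$, all $\delta$-close pencils satisfy (3).*

(ii) *If $X$ is not reflexive, this equivalence fails for $\varphi(t)=t$ and some pair of closed convex sets.*

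**Proof.** (i) Sufficiency follows from the last assertion of Proposition 3.3. For necessity, (14) shows that the resultants are nonzero. Apply Theorem 4.4(ii) with $\lambda_k=1/\|v_k^*\|$.

(ii) By James' theorem, some $a^*\in X^*$ does not attain its norm. Choose $b^*$ linearly independent of $a^*$, and put $\bar x:=0$,
$$\Omega_1:=\{x\mid\langle a^*,x\rangle\le0\},\qquad\Omega_2:=\{x\mid\langle a^*,x\rangle\ge\langle b^*,x\rangle^2\}.$$
In an error-free configuration, $x_1^*$ is a nonnegative multiple of $a^*$. Also, (1) forces $\langle x_1^*,x-\omega_1\rangle=t\|x_1^*\|$. Hence $x_1^*=0$ and $\|v^*\|=1$, so (3) holds with $\varphi(t)=t$.

On the other hand, $S=\ker a^*\cap\ker b^*$. Take $u\in\ker a^*$ with $\langle b^*,u\rangle=1$. Then $f(su)=O(s^2)$, whereas $d(su,S)\ge|s|/\|b^*\|$. □

For nonconvex sets, define the dual modulus $\Theta_\varphi$ as the infimum of the numbers $\kappa>0$ with the following property: for every $K\in\mathbb N$ there is a $\delta>0$ such that $L\le\kappa\varphi(t_m)+R$ for all $\delta$-close $K$-chains.

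**Theorem 4.7.** *Let $X$ be Banach and the sets be closed. Then $\operatorname{sub}_\varphi\le\Theta_\varphi$. Equality holds if the collection is $\varphi$-subsmooth at $\bar x$.*

**Proof.** The inequality follows from Proposition 3.3. For the converse, let $\operatorname{sub}_\varphi<\kappa<\kappa'$ and $K\in\mathbb N$. Put $M:=(2+\kappa)K$. Choose $\varepsilon\in\,]0,1/K[$ with $(\kappa+\varepsilon K)/(1-\varepsilon K)<\kappa'$.

Consider a $\delta$-close $K$-chain with $\delta$ sufficiently small. There is a $z\in S$ with $\|z-x_m\|\le\kappa\varphi(t_m)$. With $x_0=z$, the definition of a $K$-chain gives
$$\|x_k-x_{k-1}\|\le M\varphi(t_1)\le M\varphi(t_k)\qquad(k=1,\dots,m).$$
Thus (9) applies with $t=t_k$, $x=x_k$, $x'=x_{k-1}$ and $\omega_i'=\omega_{i,k-1}$. By (5), the last term in (8) is at most
$$\varepsilon\sum_k\big(t_k(\lambda_k+r_k)+\hat\varphi(t_k)(1+r_k)\big).$$

We have $\sum_k\lambda_kt_k\le KL$. Putting $t_j:=0$ for $j\le0$, we also have $t_{k-K}\le(1-1/K)^Kt_k\le t_k/2$. Consequently,
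$$\sum_k\hat\varphi(t_k)\le\sum_k\big(\varphi(t_k)-\varphi(t_{k-K})\big)\le K\varphi(t_m).$$
Since $\Delta\le M\varphi(\delta)+2\delta$, inequality (8) yields
$$(1-\varepsilon K)L\le(\kappa+\varepsilon K)\varphi(t_m)+\big((M+1)\varphi(\delta)+3\delta\big)R.$$
For small $\delta$, this implies $L\le\kappa'\varphi(t_m)+R$. Hence $\Theta_\varphi\le\kappa'$. □

For the linear theory of subsmooth sets, see Zheng and Ng [18].

For the gauge $t^q$, a single configuration loses the factor $1/q$; cf. [3, Remark 7]. The loss tends to zero as more configurations are allowed.

**Theorem 4.8.** *Let $X$ be reflexive, the sets be closed and convex, $0<q<1$, $\kappa,\delta>0$ and $m\in\mathbb N$. Suppose that all $\delta$-close pencils with at most $m$ terms satisfy (3) with $\varphi(t)=\kappa t^q$. Then the collection is $\kappa't^q$-subtransversal at $\bar x$, where*
$$\kappa':=\Big(1+\frac{C_q}m\Big)\kappa,\qquad C_q:=\frac2{\theta^2(1-\theta)^2},\qquad\theta:=2^{-q/(2-2q)}.$$

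**Proof.** Let $\tau:=f(p)\in\,]0,\delta[$ and $\|p-\bar x\|+2\kappa'\tau^q<\delta$. We show that $d(p,[f\le s])\le\kappa'\tau^q$ for every $s>0$. The theorem then follows from Lemma 2.3, applied with the gauge $t^q$, a smaller fixed $\delta$, and $c\downarrow\kappa'$.

Suppose the estimate fails. Choose $\rho$ with $\kappa'\tau^q<\rho<\min\{d(p,[f\le s]),2\kappa'\tau^q\}$, and take $\Lambda$ from Lemma 3.2. Let $w$ be the left derivative of $h$ on $]0,\Lambda]$, extended by zero to $]\Lambda,\infty[$. Then $w$ is nonincreasing, $0\le w\le\tau$, and $\int_0^\infty w=\rho$.

For $l\le m$ and $\lambda_1>\dots>\lambda_l>\lambda_{l+1}=0$, we claim that
$$\sum_{k=1}^lw(\lambda_k)(\lambda_k-\lambda_{k+1})\le\kappa\,w(\lambda_l)^q. \tag{15}$$
If all $\lambda_k\in D\,\cap\,]0,\Lambda[$, sum by parts, discard repeated levels, and apply the hypothesis to the pencil from Lemma 3.2(iii). In general, discard the points $\lambda_k>\Lambda$ and approximate the others from the left. With $l=1$, (15) gives $w(\lambda)\le(\kappa/\lambda)^{1/(1-q)}$.

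Put $\lambda_*:=\kappa\tau^{q-1}$, $I_0:=\,]0,\lambda_*]$ and $I_j:=\,]2^{j-1}\lambda_*,2^j\lambda_*]$ for $j\ge1$. The bounds on $w$ give
$$|I_j|\sup_{I_j}w\le\kappa\tau^q\theta^{2j-2}\qquad(j\ge0).$$
The integers $n_j:=\lfloor m(1-\theta)\theta^j\rfloor$ are nonincreasing, and their sum is at most $m$. Divide each $I_j$ with $n_j\ge1$ into $n_j$ equal parts. By (15), the Riemann sum of $w$ over these parts, taken at right endpoints, is at most $\kappa\tau^q$. Since $w$ is monotone and $\max\{n_j,1\}\ge m(1-\theta)\theta^j/2$,
$$\rho\le\kappa\tau^q+\sum_{j\ge0}\frac{|I_j|\sup_{I_j}w}{\max\{n_j,1\}}\le\Big(1+\frac{C_q}m\Big)\kappa\tau^q.$$
This contradicts the choice of $\rho$. □

**Example 4.9.** Equip $\mathbb R^2$ with the sum norm. Let $g\in\mathcal C$ be convex and 1-Lipschitz, $\gamma:=g^{-1}$, $\bar x:=0$, and
$$\Omega_\pm:=\{(\xi,y)\mid\pm y\ge g(|\xi|)\}.$$
We specify $g$ or $\gamma$ only near $0$. Here $S=\{0\}$ and $f(\xi,y)=g(|\xi|)+|y|$. In particular, $\varphi$-subtransversality requires $\gamma\le\varphi$ near $0$.

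For an error-free configuration, (1) and convexity give $f(x')\ge t+\langle v^*,x'-x\rangle$ for all $x'$. Thus $t=f(x)$ and $v^*\in\partial f(x)$. If $\gamma$ is differentiable at $t$, it follows that $1/\|v^*\|\le\gamma'(t)$.

Conversely, let $\xi>0$ and $b\in\partial g(\xi)$. The points $x=(\xi,0)$, $\omega_\pm=(\xi,\pm g(\xi))$ and $x_\pm^*=(b,\mp1)/2$ form an error-free configuration with $t=g(\xi)$ and $\|v^*\|=b$.

(a) *The order $1/m$ in Theorem 4.8 is optimal.* Let $\gamma(t)=t^q$ with $0<q<1$. Then
$$t_k^q-t_{k-1}^q-\gamma'(t_k)(t_k-t_{k-1})\ge\tfrac{q(1-q)}2\,t_k^{q-2}(t_k-t_{k-1})^2\ge\tfrac{q(1-q)}2\big(t_k^{q/2}-t_{k-1}^{q/2}\big)^2.$$
By the Cauchy–Schwarz inequality, the hypothesis of Theorem 4.8 holds with $\kappa=1-q(1-q)/(2m)$. However, $\operatorname{sub}_{t^q}\ge1$.

(b) *For general gauges, no bounded number of terms suffices, even up to a constant.* Let $\varphi(t)=|\log t|^{-1}$ and $\gamma(t)=|\log t|^{-1/2}$ near $0$. The left-hand side of (3) is at most $\frac m2|\log t_m|^{-3/2}$. For fixed $m$, this is $o(\varphi(t_m))$. However, $\operatorname{sub}_\varphi=+\infty$.

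(c) *No pointwise threshold is exact.* Let $0<q<1$, and let $\chi$ be any real function on $]0,\infty[$. Consider the condition that $\|v^*\|\ge\chi(t)$ for all error-free configurations near $\bar x$. Fix $c\in\,]1,1/q[$.

If $\chi(t)\le ct^{1-q}$ near $0$, take $\gamma(t)=t^q/(cq)$. The condition holds, but the pair is not $t^q$-subtransversal.

Otherwise, choose $\tau_j\downarrow0$ with $\chi(\tau_j)>c\tau_j^{1-q}$ and $\tau_{j+1}/\tau_j\to0$. Let $g$ be the piecewise linear function through the points $(\tau_j^q,\tau_j)$. Near $0$ we have $g(\xi)\ge\xi^{1/q}$, and hence
$$|\xi|+|y|\le g(|\xi|)^q+|y|\le f(\xi,y)^q.$$
So the pair is $t^q$-subtransversal. The condition fails, since the left derivative of $g$ at $\tau_j^q$ is $(1+o(1))\tau_j^{1-q}$. This case includes $\chi(t)=t^{1-q}/q$, which corresponds to (2).

The next example shows that the restriction $q>1/2$ for prox-regular sets cannot be weakened to $q\ge1/2$ in Theorem 4.7. See [9, Example A.1] for a related phenomenon for functions.

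**Example 4.10.** Let $1/2\le q<1$ and $\varphi(t)=t^q$. In $\mathbb R^3$ with the sum norm, put $\bar x:=0$ and
$$\Omega_\pm:=\{(\xi,u,y)\mid\pm y\ge u^4-|\xi|^{1/q}\}.$$
These sets satisfy (10) with a fixed constant in place of $\varepsilon$. For $q=1/2$, their boundaries are smooth.

Near $0$, $f=\max\{u^4-|\xi|^{1/q}+|y|,0\}$. Replacing $|\xi|$ by $(|\xi|^{1/q}+f)^q\le|\xi|+f^q$ gives a point of $S$. Hence $\operatorname{sub}_\varphi\le1$.

For small $u>0$, take
$$p=x=(0,u,0),\qquad\omega_\pm=(0,u,\pm u^4),\qquad x_\pm^*=(0,4u^3,\mp1)/2,\qquad\lambda=1/(4u^3).$$
This is a $1$-chain with $R=0$ and $L/\varphi(t)=u^{1-4q}/4\to\infty$ as $u\downarrow0$. Thus $\Theta_\varphi=+\infty$.

### 4.3. Transversality

Applying Theorem 4.1 to the sets $\Omega_i-w_i$ gives the following statement. As in Remark 4.2, the case $\omega_i=w_i$ contains [5, Theorem 4.19].

**Theorem 4.11.** *Let the sets be convex. If the collection is $\varphi$-transversal at $\bar x$ with $\delta_1,\delta_2$, then*
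$$\varphi(t)\Big\|\sum_iy_i^*\Big\|+\sum_i\langle y_i^*,\omega_i-w_i\rangle\ge t\sum_i\|y_i^*\|$$
*for all $t\in\,]0,\varphi^{-1}(\delta_1)[$, $w_i\in\Omega_i\cap B_{\delta_2}(\bar x)$, $\omega_i\in\Omega_i$ and $y_i^*\in N_{\Omega_i}(\omega_i)$. If $X$ is Banach and the sets are closed, the converse holds with the same $\delta_1,\delta_2$.*

For $\varphi$-subsmooth collections, nonlinear semitransversality and transversality both reduce to linear transversality. For convex sets, the qualitative part of this fact is a form of the Robinson–Ursescu theorem [8, 15].

**Theorem 4.12.** *Let $X$ be Banach, the sets be closed, and the collection be $\varphi$-subsmooth at $\bar x$. If $0<\alpha<+\infty$, then*
$$\operatorname{sem}_\varphi=\operatorname{tr}_\varphi=\frac1\alpha\,\limsup_{t\downarrow0}\frac t{\varphi(t)}.$$
*If $\alpha=0$, both moduli are infinite.*

**Proof.** Clearly $\operatorname{sem}_\varphi\le\operatorname{tr}_\varphi$. Proposition 4.3 gives the lower bound and settles the case $\alpha=0$.

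Let $0<\beta<\alpha<+\infty$; then $\beta<1$. Choose $\delta>0$ such that $\|\sum_iy_i^*\|\ge\beta\sum_i\|y_i^*\|$ for all normals $y_i^*$ to $\Omega_i$ at points of $B_{4\delta}(\bar x)$. Let $w_i\in\Omega_i\cap B_\delta(\bar x)$ and $a:=\max_i\|a_i\|<\beta\delta$.

Consider the sets $\Omega_i-w_i-a_i$ with reference point $0$. In a $\delta$-close chain for these sets, the normals $y_{ik}^*$ are normals to $\Omega_i$ at points of $B_{4\delta}(\bar x)$. By (5), $\beta(\lambda_k-r_k)\le1+r_k$. Hence
$$L\le t_m/\beta+\delta(1+1/\beta)R.$$
Proposition 3.3, with the linear gauge and $p=0$, gives
$$d\Big(0,\bigcap_i(\Omega_i-w_i-a_i)\Big)\le a/\beta.$$
If $\kappa\beta>\limsup_{t\downarrow0}t/\varphi(t)$, the right-hand side is at most $\kappa\varphi(a)$ for all small $a$. Thus $\operatorname{tr}_\varphi\le\kappa$. Letting $\beta\uparrow\alpha$ completes the proof. □

## 5. Subtransversality of a set-valued mapping to a set

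Let $F:X\rightrightarrows Y$, $C\subset Y$ and $\bar y\in F(\bar x)\cap C$. Following [5, Definition 5.1], which extends a notion of Ioffe [8], we call $F$ *$\varphi$-subtransversal to $C$* at $(\bar x,\bar y)$ if $\{\operatorname{gph}F,X\times C\}$ is $\varphi$-subtransversal at this point.

In a pencil for this pair, the dual vectors have the form $(x_k^*,y_k^*)$ and $(0,z_k^*)$. Here $(x_k^*,y_k^*)$ is normal to $\operatorname{gph}F$, and $z_k^*$ is normal to $C$. Theorem 4.6(i) therefore gives an exact counterpart of [5, Proposition 5.3].

**Proposition 5.1.** *Let $X$ and $Y$ be reflexive Banach spaces, $\operatorname{gph}F$ and $C$ be closed and convex, and $\varphi\in\mathcal C$. Then $F$ is $\varphi$-subtransversal to $C$ at $(\bar x,\bar y)$ if and only if there is a $\delta>0$ such that*
$$\sum_{k=1}^m\frac{t_k-t_{k-1}}{\|x_k^*\|+\|y_k^*+z_k^*\|}\le\varphi(t_m)$$
*for all $\delta$-close pencils for $\{\operatorname{gph}F,X\times C\}$.*
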